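\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Mirr}{Mirr}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{Mirror Descent for Problems with Many Functional Constraints
and Arbitrarily Large Subgradient Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a quasi-convex functional under $m$
quasi-convex constraints, in an arbitrary proximal setup. The Mirror Descent
method of Stonyakin, Stepanov, Gasnikov and Titov makes
$N=\lceil2\Theta_0^2/\eps^2\rceil$ steps, evaluates constraints up to $mN$
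times, and guarantees the residual $M_g\eps$, where $M_g$ is their Lipschitz
constant. We propose a randomized method with residual $\delta+2^{-L}M_g\eps$,
where $\delta$ bounds the constraints on the $\eps$-ball around a solution and
$1\le L\le N$. Given a target value of the objective, it needs
$O(N+mN^{1/3}L^{2/3})$ evaluations on average. A matching lower bound is proved.
Without a target value the cost grows by at most a logarithmic factor. The
Lipschitz condition can also be dropped altogether, with the logarithm of the
dimension taking the place of $L$.
\end{abstract}

\section{Introduction}

Non-smooth problems with inequality constraints are often solved by switching
between steps along a subgradient of the objective and steps along a
subgradient of a violated constraint \cite{Polyak,NY,Bay}. A version with
normalized steps was studied in \cite{SSGT}. By the main theorem of that paper
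(Theorem 3.2, with Lemma 3.1), $N=\lceil2\Theta_0^2/\eps^2\rceil$ steps produce
a point with
\begin{equation}\label{old}
f(\hat x)-f(x_*)\le\omega(\eps),\qquad g(\hat x)\le M_g\eps ,
\end{equation}
where $\omega$ is the modulus of growth of $f$ at the solution $x_*$. The number
of steps is optimal, but two difficulties remain. If $g=\max_{i\le m}g_i$, as in
the examples of \cite{SSGT}, a run costs up to $mN$ evaluations. Also, the
residual is proportional to the global constant $M_g$, which may be far larger
than the slope of $g$ near $x_*$.

Each difficulty has been treated separately. Suppose that $g\le\delta$ on the
$\eps$-ball around $x_*$, that a residual $O(\delta)$ is wanted, and that
$\kappa=M_g\eps/\delta\ge2$. Switching at the threshold $\delta$ gives this
residual, still with $mN$ evaluations. Stopping a check at the first violated
constraint (see, e.g., \cite{Alk}) does not make productive steps cheaper.
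Methods that sample the constraints appear in \cite{CGP,NN}. The closest
results concern the maximum of $m$ convex functionals in a Euclidean space
\cite{CJJS,ACJJS}; see also \cite{CJJS2,GPB}. In our notation, Theorem~4 of
\cite{ACJJS} reaches accuracy $\delta$ in
\begin{equation}\label{asi}
O\Big(\big[\kappa^2N+mN^{1/3}(\kappa\log m)^{2/3}\big]\log^2(\kappa N)\Big)
\end{equation}
evaluations. So the saving in $m$ is paid for by a polynomial dependence on the
size of the subgradients.

We remove both difficulties at once. Our results are the following.

-- For a given target value of $f$, the residual $2\delta$ is reached in
$O(N+mN^{1/3}\log^{2/3}\kappa)$ evaluations and $O(N)$ mirror steps on average.
The functionals need only be quasi-convex, and the norm and the prox function
are arbitrary (Theorem~\ref{main}).

-- If no target value is given, as in \cite{SSGT}, the cost is multiplied by
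$O(\log N)$ at worst, and by a constant for moderate $m$
(Theorem~\ref{unknown}).

-- With no Lipschitz condition at all, the residual $\delta$ is reached in
dimension $n$ with $O(N+mN^{1/3})$ evaluations times a polylogarithm. In the
Euclidean case the bound is $O(N+mN^{1/3}\log^{2/3}n)$ for a wide range of $n$
(Theorem~\ref{exact}).

-- The factors $\log^{2/3}\kappa$ and $\log^{2/3}n$ are necessary, even for
convex functionals, until the cost reaches $mN$ (Theorem~\ref{lower}).

Several ingredients are known. Multiplicative reweighting of violated
constraints is due to Clarkson \cite{Cl}. Our inner loop is a form of dual
averaging \cite{NesDA}. Its halving step gives explicitly a bound on the
displacement that level methods obtain by projection \cite{BN}. Querying a
convex combination of an old point and a mirror point is familiar from
accelerated and quasi-monotone methods \cite{Nes,NS}. Geometric reduction of a
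residual is familiar from restarts \cite{YL}, and the search over levels from
\cite{LNN}. What distinguishes our phases from restarts is that they all share
one Bregman distance. This gives the exponent $2/3$ of the logarithm and keeps
the term $N$ free of it. The lower bound modifies the chain of \cite{CJJS} and
uses random rotations as in \cite{WS}.

\section{Problem Statement and Mirror Descent Preliminaries}

Let $(E,\|\cdot\|)$ be an $n$-dimensional normed space with dual norm
$\|\cdot\|_*$ and closed balls $B(x,r)$. For a closed convex set $Q\subset E$ and
quasi-convex $f,g_1,\dots,g_m:E\to\mathbb R$ we study the problem
\[
f(x)\to\min_{x\in Q},\qquad g_i(x)\le0,\quad i=1,\dots,m,
\]
with a solution $x_*$. An \emph{evaluation} concerns one functional $\varphi$ and
one point $y$. It returns $\varphi(y)$ and a vector $D\varphi(y)$ such that
\begin{equation}\label{normal}
\|D\varphi(y)\|_*=1,\qquad
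\ip{D\varphi(y)}{y-u}\ge0\ \text{ whenever }\varphi(u)<\varphi(y).
\end{equation}
Such a vector exists by the separation theorem. For convex $\varphi$ one can
normalize a non-zero subgradient. Operations on $Q$ are not counted as
evaluations.

The prox function $d$ is continuously differentiable and $1$-strongly convex on
$Q$. We write $V(x,u)=d(u)-d(x)-\ip{\nabla d(x)}{u-x}$ and
$\Mirr_x(s)=\arg\min_{u\in Q}\{\ip su+V(x,u)\}$. For $y=\Mirr_x(s)$ and $u\in Q$
we have the standard inequalities
\begin{equation}\label{three}
V(x,u)+\ip su\ge V(x,y)+\ip sy+V(y,u),\qquad V(y,u)\ge\tfrac12\|u-y\|^2 .
\end{equation}
We are given $x^0\in Q$ and $\Theta_0>0$ with $V(x^0,x_*)\le\Theta_0^2$. For
$\eps>0$ put
\[
R=\sqrt2\,\Theta_0,\qquad N=\lceil R^2/\eps^2\rceil,\qquad
\ell_*=\sup_{B(x_*,\eps)}f=f(x_*)+\omega(\eps).
\]
We are also given tolerances $\delta_i$ such that
\begin{equation}\label{tol}
g_i\le\delta_i\quad\text{on }B(x_*,\eps),\qquad i=1,\dots,m .
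\end{equation}
If $g_i$ is $M_g$-Lipschitz on $E$, one may take $\delta_i=M_g\eps$, but only its
behaviour near $x_*$ matters. The theorems do not use the optimality of $x_*$.
All constants in $O(\cdot)$ are absolute.

Taking the supremum over $u\in B(x_*,\eps)$ in \eqref{normal} gives a form of
Lemma 3.2.1 of \cite{Nes}:
\begin{equation}\label{margin}
\varphi(y)>\sup_{B(x_*,\eps)}\varphi\quad\Longrightarrow\quad
\ip{D\varphi(y)}{y-x_*}\ge\eps .
\end{equation}

\section{Mirror Descent Algorithms: Random Checks and Contracted Queries}

We first recall the method of \cite{SSGT}, written with the thresholds
$\delta_i$. It sets $x^{k+1}=\Mirr_{x^k}(\eps p)$, where $p=Dg_i(x^k)$ if some
$g_i(x^k)>\delta_i$, and $p=Df(x^k)$ otherwise. By \eqref{three},
\[
V(x^{k+1},x_*)\le V(x^k,x_*)-\eps\ip p{x^k-x_*}+\eps^2/2 .
\]
By \eqref{margin}, $V$ drops by $\eps^2/2$ at each step until an iterate
satisfies $f\le\ell_*$ and all $g_i\le\delta_i$. Hence such an iterate occurs
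among $x^0,\dots,x^N$, and the first one lies in $B(x_*,R)$. We call this the
\emph{switching method}.

The new method has three layers. Put $h=\eps/H$, where $H\ge60$ is an absolute
constant. One can take $H=60$ everywhere except in Theorem~\ref{exact}(b).

A \emph{test} is a rule which, given $y\in Q$, either accepts $y$ or returns a
vector $p$ with $\|p\|_*=1$. It may use fresh randomness at each call. A test is
\emph{valid} if each returned vector satisfies $\ip p{y-x_*}\ge h$. The first
layer works with a single test.

\begin{algorithm}[ht]
\caption{Correction $\Corr(x,i,K)$}\label{corr}
\begin{algorithmic}[1]
\STATE $s\gets0$, $y\gets x$
\FOR{$k=0,\dots,K-1$}
 \IF{$\|y-x\|^2>6kh^2$}
  \STATE $s\gets s/2$ \quad // \emph{halving step}
 \ELSE
  \STATE apply test $i$ to $y$; if it accepts, \textbf{return} $(y,k)$
  \STATE $s\gets s+hp$, where $p$ is the returned vector
 \ENDIF
 \STATE $y\gets\Mirr_x(s)$
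\ENDFOR
\STATE \textbf{return} $(y,K)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lcorr}
Let $(y,k)$ be the output of Algorithm~\ref{corr}. Then $k$ mirror steps and at
most $k+1$ test calls were made. If $k<K$, then $y$ was accepted and
$\|y-x\|\le h\sqrt{6k}$. If the test is valid, then
$V(y,x_*)\le V(x,x_*)-kh^2/2$.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. Let
$\Psi(s)=\min_{u\in Q}\{V(x,u)+\ip s{u-x_*}\}$. By \eqref{three}, for
$y=\Mirr_x(s)$ and $u\in Q$,
\begin{equation}\label{psi}
V(x,u)+\ip s{u-x_*}\ge\Psi(s)+V(y,u).
\end{equation}
Setting $u=x_*$, we see that it suffices to prove $\Psi(s)\ge kh^2/2$ after $k$
steps. This is true for $k=0$. If the test returns $p$, then by \eqref{psi} and
validity
\[
\Psi(s+hp)\ge\Psi(s)+h^2+\min_u\big\{\tfrac12\|u-y\|^2-h\|u-y\|\big\}
\ge\Psi(s)+\tfrac{h^2}2 .
\]
A halving step can occur only for $k\ge1$. In that case \eqref{psi} gives
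\begin{align*}
\Psi(s/2)&\ge\tfrac12\Psi(s)+\tfrac12\min_u\{V(x,u)+V(y,u)\}\\
&\ge\tfrac14kh^2+\tfrac18\|x-y\|^2\ge kh^2\ge\tfrac12(k+1)h^2 .\qedhere
\end{align*}
\end{proof}

The second layer handles tests $0,\dots,m$ and seldom calls all of them.

\begin{algorithm}[ht]
\caption{Stage with random checks}\label{stage}
\begin{algorithmic}[1]
\REQUIRE $x\in Q$, an integer $T\ge1$, tests $0,\dots,m$
\STATE $K=T^2$, $A=m+1+K$, $\rho=A/T$; $S\gets0$; $\lambda_i\gets1$ for all $i$
\REPEAT
 \STATE $W\gets\sum_i\lambda_i$,
        $q_i\gets\frac1{2(m+1)}+\frac{\lambda_i}{2W}$
 \IF{an independent event of probability $A/(A+1)$ occurs}
  \STATE draw $i\sim q$; $(x,k)\gets\Corr(x,i,K)$; $S\gets S+k$
         \quad // \emph{single check}
 \ELSE
  \STATE $(y_i,k_i)\gets\Corr(x,i,K)$ for all $i$ \quad // \emph{full check}
  \IF{$k_i=K$ for some $i$}
   \STATE $x\gets y_i$ for one such $i$; $S\gets S+K$
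  \ELSIF{$\sum_i\lambda_ik_i\le WK/A$}
   \STATE \emph{record} this check;
          $\lambda_i\gets\lambda_i\rho^{\sqrt{k_i}/T}$ for all $i$
  \ENDIF
 \ENDIF
\UNTIL{$S\ge T^3$, or $T$ checks have been recorded}
\ENSURE in the first case the \emph{move} $x^+=x$; in the second case the
 \emph{answer} $\hat y$, the mean of $y_0$ over the recorded checks
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lstage}
For arbitrary tests, a stage started at $x$ has these properties.

(a) On average it makes at most $6T^3$ mirror steps and $12((m+1)T+T^3)$ test
calls.

(b) If it returns an answer, then there are points
$\hat y_0=\hat y,\hat y_1,\dots,\hat y_m$ such that $\hat y_i$ is a mean of points
accepted by test $i$, and $\|\hat y-\hat y_i\|\le15h$.

(c) If all tests are valid, then a move satisfies
$V(x^+,x_*)\le V(x,x_*)-T^3h^2/2$, and an answer satisfies
$\|\hat y-x_*\|^2\le2V(x,x_*)$.
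\end{lemma}

\begin{proof}
1) Put $\mu_t=\sum_iq_ik_i$ if iteration $t$ is a full check, and $\mu_t=0$
otherwise. Put $\nu_t=k$ if it is a single check, and $\nu_t=0$ otherwise. Given
the past, a correction with index $i$ has the same distribution in both kinds
of check. Hence $\E\nu_t=A\,\E\mu_t$. Since $\sum_t\nu_t\le T^3+K\le2T^3$,
\begin{equation}\label{mu}
\E\sum_t\mu_t\le2T^3/A .
\end{equation}
At most $T$ full checks find some $k_i=K$, and at most $T$ are recorded. Every
other full check has $\mu_t>K/(2A)$, so by \eqref{mu} there are at most $4T$ of
those on average. Thus there are on average at most $6T$ full checks, and
therefore at most $6TA$ single checks. In particular the stage ends almost
surely.

Single checks make at most $2T^3$ mirror steps in total. A full check makes
$\sum_ik_i\le2(m+1)\mu_t$ of them, which by \eqref{mu} adds at most $4T^3$ on
average. By Lemma~\ref{lcorr} the mean number of test calls is at most
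$6T^3+6TA+6T(m+1)$. This is (a).

2) For $0\le t\le1$ the exponential series gives
$\rho^t\le1+t\ln\rho+t^2\rho$. At a recorded check we have $\sqrt{k_i}<T$ and
$\sum_i\lambda_ik_i/W\le T^2/A\le1$, so also $\sum_i\lambda_i\sqrt{k_i}/W\le1$.
Therefore $W$ is multiplied by at most
\[
1+\frac{\ln\rho}T+\frac\rho A=1+\frac{1+\ln\rho}T .
\]
As $A\ge2T\sqrt{m+1}$, we have $\rho^2\ge4(m+1)$. After $T$ records,
$\lambda_i\le W\le e(m+1)\rho\le\rho^3$, that is,
\begin{equation}\label{roots}
\frac1T\sum_{\text{recorded checks}}\sqrt{k_i}\le3\qquad\text{for every }i .
\end{equation}
Let $\hat y_i$ and $\bar x$ be the means of $y_i$ and $x$ over the recorded
checks. By Lemma~\ref{lcorr} and \eqref{roots},
$\|\hat y_i-\bar x\|\le3\sqrt6\,h$. Since $6\sqrt6<15$, (b) follows.

3) For valid tests, Lemma~\ref{lcorr} shows that $V(\cdot,x_*)$ at the current
point has dropped by at least $Sh^2/2$, and that it is no larger at the points
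$y_i$. Together with \eqref{three} and the convexity of a ball, this gives (c).
\end{proof}

The third layer reduces the residual. Fix a level $\ell$ and put
\[
g_0=f,\qquad\delta_0=\ell,\qquad C_i=\{u\in E:g_i(u)\le\delta_i\},\quad
i=0,\dots,m.
\]
Given an \emph{anchor} $z\in Q$ and $\theta\in(0,1]$, associate with $y$ the
point $w=(1-\theta)z+\theta y$. The \emph{contracted test} $i$ accepts $y$ if
$w\in C_i$, and returns $Dg_i(w)$ otherwise. The next lemma shows that the
contraction does not shrink the margin. The shift $v$ is zero until
Section~\ref{secexact}.

\begin{lemma}\label{lzoom}
Let $\|v\|\le\eps/4$, $w+v\notin C_i$ and $p=Dg_i(w+v)$. Consider the condition
\begin{equation}\label{cond}
\ip p{y-w}\ge-\eps/2 .
\end{equation}

(a) If $B(x_*,\eps)\subset C_i$ and \eqref{cond} holds, then
$\ip p{y-x_*}\ge\eps/4\ge h$.

(b) Condition \eqref{cond} holds if $\theta=1$. It also holds if there is $z_i$
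with $z_i+v\in C_i$ and $\|z-z_i\|\le\theta\eps/2$.
\end{lemma}

\begin{proof}
(a) By \eqref{margin},
$\ip p{y-x_*}=\ip p{y-w}-\ip pv+\ip p{w+v-x_*}\ge-\frac\eps2-\frac\eps4+\eps$.

(b) We have $y-w=\frac{1-\theta}\theta(w-z)$, which vanishes for $\theta=1$. In
the other case \eqref{normal} gives $\ip p{w-z_i}\ge0$, so
$\ip p{w-z}\ge-\theta\eps/2$.
\end{proof}

\begin{algorithm}[ht]
\caption{Mirror Descent with contracted queries}\label{outer}
\begin{algorithmic}[1]
\REQUIRE a level $\ell$; integers $L,T$; a state $(x,P)$, by default $(x^0,0)$
\STATE $z\gets x$, $j\gets1$
\WHILE{$j\le L$}
 \STATE $\theta\gets2^{1-j}$; run a stage from $x$ with the contracted tests
        \quad // \emph{phase $j$}
 \IF{it returns an answer $\hat y$}
  \STATE $z\gets(1-\theta)z+\theta\hat y$; $j\gets j+1$
         \quad // \emph{$x$ is unchanged}
 \ELSE
  \STATE $x\gets x^+$; $P\gets P+T^3$; if $P>H^2N$, stop and \emph{reject} the
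         level
 \ENDIF
\ENDWHILE
\ENSURE $\hat x=z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Assume \eqref{tol}, and let $g_i$ be $M_i$-Lipschitz on $Q$ for $i\ge1$. Let
$\ell\ge\ell_*$, $1\le L\le N$ and $T=\lceil(N/L)^{1/3}\rceil$. With probability
one, Algorithm~\ref{outer} returns $\hat x\in Q$ with $f(\hat x)\le\ell$ and
\begin{equation}\label{res}
g_i(\hat x)\le\delta_i+2^{-L}M_i\eps,\qquad i=1,\dots,m .
\end{equation}
On average it makes $O(N)$ mirror steps and $O(N+mN^{1/3}L^{2/3})$ evaluations.
\end{theorem}

\begin{proof}
1) Suppose that a phase ends with an answer. Put
$z_i=(1-\theta)z+\theta\hat y_i$, with the old anchor $z$ and the points of
Lemma~\ref{lstage}(b). The set $C_i\cap Q$ is convex, so it contains $z_i$. The
new anchor is $z_0$, and it satisfies
\begin{equation}\label{anchor}
z\in C_0\cap Q,\qquad z_i\in C_i\cap Q,\qquad
\|z-z_i\|\le15\theta h\le\theta\eps/4 .
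\end{equation}
For $j=L$ this gives $f(\hat x)\le\ell$ and \eqref{res}. This part of the proof
applies to any level $\ell$.

2) Since $\ell\ge\ell_*$, every $C_i$ contains $B(x_*,\eps)$. In the first phase
$\theta=1$. In each later phase $\theta$ has just been halved, so \eqref{anchor}
gives $\|z-z_i\|\le\theta\eps/2$. By Lemma~\ref{lzoom} the tests of all phases
are valid, for one and the same point $x_*$. Lemma~\ref{lstage}(c) now yields
\begin{equation}\label{budget}
0\le V(x,x_*)\le\Theta_0^2-Ph^2/2 .
\end{equation}
Hence $P\le H^2N$, and the level is not rejected. Moreover, all answers lie in
$B(x_*,R)$, and so does their convex combination $\hat x$.

3) There are $L$ answers and at most $H^2N/T^3\le H^2L$ moves. Each test call is
one evaluation, and $T\le2(N/L)^{1/3}$. By Lemma~\ref{lstage}(a) the averages
are $O(LT^3)=O(N)$ mirror steps and $O(LmT+LT^3)=O(mN^{1/3}L^{2/3}+N)$
evaluations.
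\end{proof}

\begin{remark}
For $\delta_i=M_g\eps$ and $L=1$ we recover the residual in \eqref{old} up to the
factor $3/2$, with $N+mN^{1/3}$ in place of $mN$. For $\delta_i=\delta$ and
$L=\lceil\log_2\kappa\rceil$ the residual is $2\delta$, and the cost should be
compared with \eqref{asi}. If $L>N$, one uses the switching method, which then
meets the same bound.
\end{remark}

\section{The case of an unknown optimal value}

We now search for the level. Put
\[
b=2+\Big\lfloor\frac N{Lm^{3/2}}\Big\rfloor,\qquad
\Lambda=1+\log_bN,\qquad
\Delta=\sup_{B(x^0,2R)}f-\inf_{B(x^0,2R)}f .
\]
The method does not need to know $\Delta$.

\begin{algorithm}[ht]
\caption{Search for the level}\label{search}
\begin{algorithmic}[1]
\STATE obtain $\hat x$ from Theorem~\ref{main} with $\ell=+\infty$;
       $\overline\ell\gets f(\hat x)$
\STATE make $N$ steps of the switching method without constraints; let
 $\underline\ell$ be the least value of $f$ at its iterates in $B(x^0,2R)$
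\STATE if $\overline\ell\le\underline\ell$, \textbf{return} $\hat x$
\FOR{$\lceil2\log_bN\rceil$ rounds}
 \STATE $\tau\gets(\overline\ell-\underline\ell)/b$; $(x,P)\gets(x^0,0)$
 \FOR{$b-1$ attempts}
  \STATE run Algorithm~\ref{outer} with $\ell=\overline\ell-\tau$ and
   $T=\lceil(N/(bL))^{1/3}\rceil$, continuing from the current state $(x,P)$
  \STATE if the level is rejected, leave the inner loop
  \STATE replace $\hat x$ by the output; $\overline\ell\gets\overline\ell-\tau$
 \ENDFOR
 \STATE $\underline\ell\gets\overline\ell-\tau$
\ENDFOR
\ENSURE $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{unknown}
Let the constraints and $L$ be as in Theorem~\ref{main}. With probability one,
Algorithm~\ref{search} returns $\hat x\in Q$ satisfying \eqref{res} and
\[
f(\hat x)-f(x_*)\le\omega(\eps)+\Delta/N^2 .
\]
On average it makes $O(\Lambda N)$ mirror steps and
$O(\Lambda(N+mN^{1/3}L^{2/3}))$ evaluations.
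\end{theorem}

\begin{proof}
1) By part 1) of the preceding proof, $\hat x$ always satisfies \eqref{res} and
$f(\hat x)\le\overline\ell$. Since $B(x_*,R)\subset B(x^0,2R)$, initially
$\underline\ell\le\ell_*$ and $\overline\ell-\underline\ell\le\Delta$.

The levels decrease within a round. So if the current level is at least
$\ell_*$, all tests of that round have been valid, \eqref{budget} holds, and the
level is not rejected. At the end of a round, $\underline\ell$ is either
unchanged or equal to a rejected level. Thus $\underline\ell\le\ell_*$ throughout.
Each round divides $\overline\ell-\underline\ell$ by $b$, so finally
$\overline\ell\le\ell_*+\Delta/N^2$.

2) A round has at most $bL$ answers and $H^2bL+1$ moves. Since $bL\le3N$, we
have $T=O((N/(bL))^{1/3})$. So a round costs on average $O(N)$ mirror steps and
$O(N+mN^{1/3}(bL)^{2/3})$ evaluations. It remains to use
$(bL)^{2/3}\le2L^{2/3}+N^{2/3}/m$.
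\end{proof}

We always have $\Lambda\le1+\log_2N$. If $Lm^{3/2}\le N^{1-c}$ with $c>0$, then
$\Lambda\le1+1/c$, and the whole cost is $O(N/c)$, the same order as for one
constraint. The usual levels of smoothness of the objective are covered as
follows.

\begin{corollary}\label{smooth}
If $|f(x)-f(y)|\le M_f\|x-y\|^\nu$ on $E$ with $0<\nu\le1$, then
$f(\hat x)-f(x_*)\le(1+4/N)M_f\eps^\nu$. If $\nabla f$ is $L_f$-Lipschitz on $E$,
then
\[
f(\hat x)-f(x_*)\le(1+18/N)\big(\eps\|\nabla f(x_*)\|_*+L_f\eps^2/2\big).
\]
\end{corollary}

\begin{proof}
In the first case $\omega(\eps)\le M_f\eps^\nu$ and $\Delta\le4M_fR^\nu$. In the
second, $\omega(\eps)\le\eps\|\nabla f(x_*)\|_*+L_f\eps^2/2$, and
$B(x^0,2R)\subset B(x_*,3R)$ gives $\Delta\le6R\|\nabla f(x_*)\|_*+9L_fR^2$. Now
use $N\ge(R/\eps)^t$ for $0\le t\le2$.
\end{proof}

\section{The case of non-Lipschitz constraints}\label{secexact}

Without a Lipschitz condition, a point close to $C_i$ may have an arbitrarily
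large residual. We therefore perturb the queries, in order to end inside $C_i$.
The queries then lie within $\eps/4$ of $Q$.

\begin{theorem}\label{exact}
Let $g_1,\dots,g_m$ be arbitrary quasi-convex functionals satisfying
\eqref{tol}.

(a) There are methods with the conclusions of Theorems~\ref{main} and
\ref{unknown} in which \eqref{res} is replaced by
\begin{equation}\label{in}
g_i(\hat x)\le\delta_i,\qquad i=1,\dots,m .
\end{equation}
Their cost bounds are those for $L=\lceil\log_2n\rceil+3$, with the number of
evaluations multiplied by $O(L\log(2mN))$.

(b) Let the norm be Euclidean, let $\ell\ge\ell_*$ be given, and let
$\log_2(2n)\log_2^3(2mN)\le N$. Then a point $\hat x\in Q$ with
$f(\hat x)\le\ell$ and \eqref{in} can be found in
$O(N+mN^{1/3}\log^{2/3}(2n))$ evaluations on average.
\end{theorem}

\begin{proof}
In both parts test $0$ is unchanged. A test $i\ge1$ draws independent shifts
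$v$. Call a shift \emph{cutting} if $\|v\|\le\eps/4$, $w+v\notin C_i$, and
$p=Dg_i(w+v)$ satisfies \eqref{cond}. The test returns $p$ as soon as it meets a
cutting shift, and it returns no other vectors. By Lemma~\ref{lzoom}(a) it is
always valid. Each new anchor still lies in $C_0\cap Q$. So our conclusions about
$f$ and about the number of test calls remain true. Since \eqref{in} can be
verified by $m$ evaluations, it suffices to achieve it with probability $1/2$
and to repeat the run after a failure.

\medskip
(a) If $L>N$, use the switching method. Otherwise let $v$ be uniform in
$B(0,\eps/4)$, and let a test accept if none of $r$ shifts is cutting. Put
$\eta=1/(4L)$ and $\pi_i(w)=\Pr\{w+v\in C_i\}$. By the Brunn--Minkowski
inequality the sets $C_i^j=\{w:\pi_i(w)\ge1-j\eta\}$, $j\le L$, are convex. Call
an acceptance in phase $j$ \emph{wrong} if $w\notin C_i^j$.

1) Until the first wrong acceptance, \eqref{anchor} holds after phase $j$ with
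$C_i^j$ in place of $C_i$, $i\ge1$. Consider a test call in phase $j>1$ with
$w\notin C_i^j$. By Lemma~\ref{lzoom}(b), a shift is cutting whenever
$z_i+v\in C_i$ and $w+v\notin C_i$. This has probability at least
$\pi_i(z_i)-\pi_i(w)>\eta$. In phase $1$ the probability is $1-\pi_i(w)>\eta$.
So a call is the first wrong acceptance with conditional probability at most
$e^{-r\eta}$. Let $\mathcal T=O(\Lambda mN)$ be our bound on the mean number of
test calls, and take $r=\lceil4L\ln(2\mathcal T)\rceil$. With probability at
least $1/2$ no acceptance is wrong.

2) In that event $\pi_i(z_i)\ge3/4$ and $\|\hat x-z_i\|\le t:=2^{-L-1}\eps$.
Suppose that $\hat x\notin C_i$, and let $p=Dg_i(\hat x)$. By \eqref{normal},
$z_i+v\in C_i$ implies $\ip pv\le t$. Hence $\Pr\{\ip pv>t\}\le1/4$. Choose a
unit vector $u$ with $\ip pu=1$. The ball $B(tu,\eps/4-t)$ lies in $B(0,\eps/4)$,
and $\ip pv>t$ on half of it. So
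$\Pr\{\ip pv>t\}\ge\frac12(1-2^{1-L})^n\ge3/8$, a contradiction.

\medskip
(b) Take $H=10^7$, $L=\lceil\frac12\log_2n\rceil+1\le\log_2(2n)\le N$,
$T=\lceil(N/L)^{1/3}\rceil$ and $\sigma=200\cdot2^{1-L}h$. Let $v$ be a centred
Gaussian vector with covariance $\sigma^2I$. Call a shift \emph{inner} if
$\|v\|\le\eps/4$ and $w+v\in C_i$, and \emph{void} if it is neither inner nor
cutting. A test accepts if it meets $r\ge3200$ inner shifts before a cutting
one. A stage that is about to begin full check number $12T+1$ is started afresh.
This has probability at most $1/2$, so it at most doubles the mean cost.

The functional $\Phi_i(w)=\E\dist(w+v,C_i)$ is convex and $1$-Lipschitz. If
$w\notin C_i$, a separating half-space shows that
$\Phi_i(w)\ge\sigma/\sqrt{2\pi}>\sigma/3$. We show that, with probability at
least $3/4$, no phase ends in violation of
\begin{equation}\label{inv}
\Phi_i(z)\le\sigma/4+15\theta h,\qquad i=1,\dots,m .
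\end{equation}
For the last phase the right side is $0.325\sigma$, which gives \eqref{in}.

1) Consider a phase before which \eqref{inv} has not failed. If it is not the
first, then $\Phi_i(z)\le\sigma/4+30\theta h\le80\theta h$ for the current
$\theta$. Also $\E\|v\|^2\le(200h)^2$. By Lemma~\ref{lzoom}(b), a void shift has
$\|v\|>\eps/4$, or else $\theta<1$ and $\dist(z+v,C_i)\ge\theta\eps/2$. By
Markov's inequality a shift is void with probability at most
$(800/H)^2+160/H\le10^{-4}$. In particular a test draws at most $2r$ shifts on
average.

Put $\phi=\Phi_i(w)/\sigma$. Gaussian concentration for the $1$-Lipschitz map
$v\mapsto\dist(w+v,C_i)$ gives $\Pr\{w+v\in C_i\}\le e^{-\phi^2/2}$. So for
$\phi\ge1/20$ the test accepts with probability at most
\[
\big(e^{-\phi^2/2}/(1-10^{-4})\big)^r\le e^{-r\phi^2/4}.
\]

2) Fix $i\ge1$. If a correction for test $i$ ends by acceptance after $k$ steps,
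put $X=\max\{0,\phi-\sqrt{k+1}/20\}$, with $\phi$ taken at the accepted point.
Otherwise put $X=0$. If $X>0$, then $rX/160\le r\phi^2/8$ and
$\phi^2\ge(k+1)/400$. There is at most one test call for each $k$. Hence,
conditionally on everything before the correction,
\[
\E e^{rX/160}\le1+\sum_{k\ge0}e^{-r(k+1)/3200}\le2 .
\]
Therefore the sum of $X$ over the at most $12T$ full checks of a stage exceeds
$T/20$ with probability at most $2^{12T}e^{-rT/3200}$. Let $\mathcal S=O(L)$
bound the mean number of stages started, and take
\[
r=\big\lceil3200\big(9+T^{-1}\ln(4m\mathcal S)\big)\big\rceil .
\]
Our assumption gives $T\ge\log_2(2mN)$, so $r=O(1)$. With probability at least
$3/4$, no such sum exceeds $T/20$, for any $i$ and any stage begun before
\eqref{inv} fails.

In that event, \eqref{roots} shows that the mean of $\phi$ over the records of
an answer is at most $(3+1)/20+1/20=1/4$. By convexity,
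$\Phi_i((1-\theta)z+\theta\hat y_i)\le\sigma/4$. Lemma~\ref{lstage}(b) then gives
\eqref{inv} for the new anchor.

3) The mean number of evaluations up to the end of the run, or up to the first
failure of \eqref{inv}, has a bound $\mathcal C=O(N+mN^{1/3}L^{2/3})$. Abort the
run after $4\mathcal C$ evaluations. It then succeeds with probability at least
$1/2$.
\end{proof}

Under a Slater condition we obtain exactly feasible points, at a cost that does
not involve the subgradients of the constraints.

\begin{corollary}
Let $f$ be $M_f$-Lipschitz on $E$. Let all $g_i\le0$ on a ball $B(\bar x,r_0)$
with $\bar x\in Q$ and $V(x^0,\bar x)\le\Theta_0^2$; its centre need not be known.
For $\eps\le r_0$ and $\delta_i=0$, the version of Algorithm~\ref{search} in
Theorem~\ref{exact}(a) returns a feasible point with
$f(\hat x)-f(x_*)\le(5+2R/r_0)M_f\eps$.
\end{corollary}

\begin{proof}
Let $u=x_*+(\eps/r_0)(\bar x-x_*)$. By convexity, $V(x^0,u)\le\Theta_0^2$ and
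$B(u,\eps)\subset\{g_i\le0\}$. Apply the theorem and Corollary~\ref{smooth} with
$u$ in place of $x_*$, and use $\|u-x_*\|\le2R\eps/r_0$.
\end{proof}

\section{Optimality of the methods}

Let $Q$ be the unit ball of the Euclidean space $\mathbb R^n$, $x^0=0$ and
$d=\frac12\|\cdot\|^2$, so that $N=\lceil\eps^{-2}\rceil$. Consider convex
$1$-Lipschitz functionals $f,g_1,\dots,g_m\ge0$ that all vanish on some ball
$B(x_*,\eps)$ with $x_*\in Q$. Thus $\ell_*=0$ is known and $\delta_i=0$. A method
may be randomized and may query any point of $B(0,2)$. It receives the value and
the subgradient of least norm.

\begin{theorem}\label{lower}
Let $\eps\le2^{-12}$, let $m,L\ge1$ be integers, and let $n\ge4^Lm\eps^{-10}$.
Suppose that on each such problem a method finds, with probability at least
$1/2$, a point $\hat x\in Q$ with $f(\hat x)\le\eps$ and
$\max_ig_i(\hat x)\le2^{-L}\eps$. Then in the worst case it makes
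\[
\Omega\big(N+m\min\{N,\;N^{1/3}L^{2/3}\}\big)
\]
evaluations.
\end{theorem}

We prove this in the Appendix. By Markov's inequality the bound also applies to
the mean cost of a method that never errs. So Theorem~\ref{main} is optimal in
$m$, $N$ and $L$ together. The choice $L=\lfloor\frac14\log_2n\rfloor$ gives the
following.

\begin{corollary}
For $\eps\le2^{-12}$ and $n\ge m^2\eps^{-20}$, finding a point of $Q$ with
$f(\hat x)\le\ell_*$ and \eqref{in} takes
$\Omega(N+m\min\{N,N^{1/3}\log^{2/3}n\})$ evaluations. Hence
Theorem~\ref{exact}(b) is optimal in this range, and no dimension-free bound for
\eqref{in} is better than $O(mN)$.
\end{corollary}

\section{Conclusion}

Large subgradients cost only a factor $\log^{2/3}(M_g\eps/\delta)$ in the term of
the complexity that depends on $m$, and this factor cannot be avoided. For a
given target value, the optimal dimension-free number of evaluations is of order
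$N+m\min\{N,N^{1/3}L^{2/3}\}$, against $mN$ for the switching method.

The results have limits. For $m=1$ there is no gain, since the switching method
is already optimal. Our methods are randomized and return an average, so we
bound $f(\hat x)$ and not the quantity $v_f$ of \cite{SSGT}. We do not know how
much of the factor $\Lambda$, or of the extra factor in
Theorem~\ref{exact}(a), is needed. The absolute constants are large, and we have
made no numerical experiments.

\section{Appendix: Proof of Theorem \ref{lower}}

\begin{proof}
In both constructions below, $u_0,\dots,u_T$ is a uniformly random orthonormal
system, $t_j=\ip{u_j}x$, $a=(T+1)^{-1/2}$ and $x_*=a\sum_ju_j$. Let
$x\in B(0,2)$ be determined by $u_0,\dots,u_j$ and by independent randomness.
Conditionally on these, each $u_s$ with $s>j$ is uniform on the unit sphere of a
subspace of dimension at least $n-T$. By Chebyshev's inequality,
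\begin{equation}\label{cheb}
\Pr\{|t_s|\ge\xi/2\}\le\frac{16}{\xi^2(n-T)}\qquad(\xi>0).
\end{equation}

1) \emph{A contracting chain.} Decreasing $L$ if necessary, assume that
$L\le(32\eps)^{-2}$. Put
\[
\xi=2^{-L}\eps,\qquad T+1=\big\lfloor(L/(32\eps))^{2/3}\big\rfloor,\qquad
\alpha=16\eps/a .
\]
Then $16\le T\le(32\eps)^{-2}$, $\alpha\le1/2$ and $\alpha T\le L/2$. Hence
$(1-\alpha)^T\ge4^{-\alpha T}\ge2^{-L}$. Draw $i_1,\dots,i_T$ independently and
uniformly from $\{1,\dots,m\}$, and define
\begin{gather*}
f=\max\{0,\tfrac a2-t_0\},\qquad
\psi_j=\tfrac12\big((1-\alpha)t_{j-1}-t_j-\xi\big),\\
g_i=\max\big(\{0\}\cup\{\psi_j:i_j=i\}\big).
\end{gather*}
These functionals are convex and $1$-Lipschitz. They vanish on $B(x_*,\eps)$,
because $a\ge32\eps$ and $\alpha a=16\eps$. A successful output has
$t_0\ge a/4$ and $t_j\ge(1-\alpha)t_{j-1}-3\xi$ for all $j$. Therefore it has
\begin{equation}\label{last}
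t_T\ge2^{-L}a/4-3\xi/\alpha=\xi/\alpha\ge2\xi .
\end{equation}

2) \emph{An auxiliary oracle.} Suppose that the method makes at most $mT/8$
evaluations. Run it against an oracle with a counter $j$, initially $0$. A query
to $g_i$ first increases $j$ by one if $j<T$ and $i=i_{j+1}$. It is then answered
as if only $\psi_1,\dots,\psi_j$ existed. Queries to $f$ are answered truthfully.

A point chosen while the counter equals $j$ depends only on $u_0,\dots,u_j$, the
indices and the randomness of the method. Let $G$ be the event that every such
point, including the output, has $|t_s|<\xi/2$ for all $s>j$. By \eqref{cheb} and
the bound on $n$, the event $G$ fails with probability at most
$16mT^2/(\xi^2(n-T))\le1/8$.

On $G$, each $\psi_s$ with $s\ge j+2$ is negative near the query, and
$\psi_{j+1}$ is included whenever it belongs to the queried functional. So the
run coincides with the true run. By \eqref{last}, it can then succeed only if
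the counter reaches $T$.

3) \emph{The counter is slow.} Continue the run with cyclic queries until the
counter reaches $T$. When the counter becomes $j$, the index $i_{j+1}$ is uniform
and independent of the past. The replies do not depend on it until it is
queried. So the next increase takes more than $m/2$ queries with conditional
probability at least $1/2$. To reach $T$ within $mT/8$ queries, fewer than $T/4$
increases may take that long. By comparison with the binomial law and
Hoeffding's inequality, this has probability at most $e^{-T/8}\le e^{-2}$.

The probability of success, averaged over the problems, is thus at most
$1/8+e^{-2}<1/2$. So more than $mT/8$ evaluations are needed, which gives the
second term of the bound.

4) \emph{The term $N$.} This part is classical \cite{NY,WS2}. Now put
$T+1=\lfloor(3\eps)^{-2}\rfloor$, $\xi=\eps/(T+1)$, $g_i=0$ and
\[
f=\max\Big\{0,\ \max_{0\le j\le T}(a-\eps-t_j-j\xi)\Big\}.
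\]
This functional vanishes on $B(x_*,\eps)$. Let the method make $T$ queries, and
regard its output as point number $T+1$. Answer query $k$ using only the terms
with $j<k$. By \eqref{cheb}, except with probability
$16(T+1)^2/(\xi^2(n-T))\le1/8$, each point $k$ has $|t_s|<\xi/2$ for all
$s\ge k-1$. Then term $k-1$ strictly exceeds all later terms at point $k$, so the
replies are the true ones. Moreover, $f(\hat x)>a-2\eps\ge\eps$. Hence more than
$T=\Omega(N)$ evaluations are needed.
\end{proof}

\end{document}
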